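# On Barycenter Computation Beyond Gaussians: The Limits of Semi-Unbalanced Optimal Transport-based Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Le, Nguyen, Pham and Ho compute the Semi-Unbalanced Optimal Transport (SUOT) barycenter by gradient descent, with guarantees for Gaussian inputs and Gaussian iterates. We determine how far such guarantees extend. The assumption on the iterates is not needed for convergence: for Gaussian inputs the barycenter is the only absolutely continuous fixed point, and their hybrid algorithm reaches it from every start with a density and a finite second moment. The assumption on the inputs is essential. We construct translates of a single strongly log-concave measure, equal to a Gaussian up to an arbitrarily small contamination, on which the algorithm stays far from the SUOT barycenter forever. On the same inputs, the unrelaxed iteration finds the Wasserstein barycenter in one step. For strongly log-concave inputs with bounded Hessians, we prove linear convergence down to an error of order $\tau d$, up to a logarithm of the conditioning, where $\tau$ is the relaxation parameter and $d$ is the dimension. Our examples show that this order cannot be improved.

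## 1 Introduction

The SUOT barycenter averages distributions while allowing each to be modified at the price of a Kullback-Leibler (KL) penalty [14, 12]. Its purpose is to discount contamination. Nguyen et al. [1] compute it by relaxing each input toward the current estimate and then moving the estimate along the average of the optimal maps. Their Theorems 5 and 6 state convergence, with a dimension-free linear rate in the first case, when inputs and iterates are Gaussian and the iterates stay in a fixed spectral range.

A contaminated Gaussian is not Gaussian, and the iterates it produces need not be either. The guarantees therefore do not cover the data for which the method is intended. There is reason to hope that they extend. The objective is convex under mixtures, and each relaxation is an implicit step of a diffusion, which might be expected to release misplaced mass. We show that this hope fails, and that the relaxation can itself cause the failure.

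**Contributions.**

1. For Gaussian inputs, we prove that there is no spurious absolutely continuous fixed point, and deduce convergence from non-Gaussian starts (Theorem 1).
2. For strongly log-concave inputs with bounded Hessians, we prove a dimension-free linear rate down to an explicit error floor (Theorem 2).
3. We show that the floor is real. The error can stay proportional to $d$ at every iteration, for every choice of steps in $(0,1]$. This happens for centered inputs whose Hessians are within a factor $1\pm\varepsilon$ of Gaussian ones (Theorem 3). It also happens for $\varepsilon$-contaminated isotropic Gaussians that differ only by translation (Theorem 4).

**Organization.** Section 2 collects the known facts that we use. Section 3 defines the barycenter and the iteration. Section 4 states the results, Section 5 compares them with earlier work, and Section 6 concludes. All proofs are in the supplementary material.

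## 2 Background

**Notations.** $\mathcal P_2$ is the set of probability measures on $\mathbb R^d$ with finite second moment, and $\mathcal P_{2,ac}$ is the subset with a density. We identify a measure with its density and put $\mathrm{Ent}(\mu)=\int\mu\log\mu$. We write $\gamma=\mathcal N(0,\mathsf{Id})$, or $\gamma_j$ to specify dimension $j$. The closed ball of radius $t$ about the origin is $B_t$, and $\operatorname{avg}_i=\frac1n\sum_{i=1}^n$. For a random vector, $\|X\|_2^2=\mathbb E|X|^2$.

A probability density $e^{-V}$ is *$(\lambda,\Lambda)$-regular* if $V$ is smooth and $\lambda\,\mathsf{Id}\preceq\nabla^2V\preceq\Lambda\,\mathsf{Id}$, where $0<\lambda\le\Lambda<\infty$. All inputs below are regular for some $\lambda,\Lambda$.

### 2.1 Wasserstein distance

**(F1)** A square-integrable coupling $(Y,X)$ is optimal for $W_2$ exactly when its support is cyclically monotone. If both marginals have densities, then $X=\nabla\varphi(Y)$ and $Y=\nabla\psi(X)$ for conjugate convex functions $\varphi,\psi$. Almost surely, the Alexandrov Hessians $\nabla^2\varphi(Y)$ and $\nabla^2\psi(X)$ exist and are mutually inverse [15, 17].

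**(F2)** Let $\beta,\mu_j\in\mathcal P_{2,ac}$, let $T_j$ be the optimal map from $\beta$ to $\mu_j$, and let $w_j$ be finitely many positive weights summing to one. Then $(\sum_jw_jT_j)_\#\beta$ has a density [5, Theorem 3.1]. Its entropy is at most $\sum_jw_j\mathrm{Ent}(\mu_j)$ [6, Proposition 9.3.9].

**(F3)** If $\alpha$ is $(\lambda,\Lambda)$-regular, then $W_2^2(\mu,\alpha)\le\frac2\lambda\mathrm{KL}(\mu\|\alpha)$ for all $\mu$ [16].

**(F4)** Finitely many measures in $\mathcal P_{2,ac}$ have a unique Wasserstein barycenter [3].

### 2.2 Semi-Unbalanced Optimal Transport

For $\tau>0$ put $h=\tau/2$ and
$$\mathrm{SUOT}_\tau(\alpha,\beta)=\min_{\mu\in\mathcal P_2}\ W_2^2(\mu,\beta)+\tau\,\mathrm{KL}(\mu\|\alpha).$$
This is the unit-mass cost used by the algorithms of [1]. Its minimizer, the *relaxed marginal*, is one step of the scheme of Jordan, Kinderlehrer and Otto.

**(F5)** For regular $\alpha=e^{-V}$ and $\beta\in\mathcal P_{2,ac}$, the minimizer $\mu$ exists and is unique. The optimal coupling $(Y,X)$ of $(\beta,\mu)$ satisfies
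$$\mathbb E[(Y-X)\cdot\zeta(X)]=h\,\mathbb E[\nabla V(X)\cdot\zeta(X)-\operatorname{div}\zeta(X)]\tag{1}$$
for every smooth compactly supported vector field $\zeta$ [13, Proposition 4.1 and the proof of Theorem 5.1].

## 3 Semi-Unbalanced Optimal Transport-based Barycenter

Given inputs $\alpha_i=e^{-V_i}$, the SUOT barycenter $\beta^\star$ minimizes
$$L(\beta)=\operatorname{avg}_i\mathrm{SUOT}_\tau(\alpha_i,\beta)$$
over $\mathcal P_2$. It exists and is unique (Lemma 1). Write $\mathcal D(\beta)=L(\beta)-L(\beta^\star)$.

For $\beta\in\mathcal P_{2,ac}$, let $\mu_i$ be the relaxed marginals, let $T_i$ be the optimal map from $\beta$ to $\mu_i$, and put $\bar T_\beta=\operatorname{avg}_iT_i$. We study
$$\beta_{k+1}=\big((1-\eta_k)\,\mathrm{id}+\eta_k\bar T_{\beta_k}\big)_\#\beta_k,\qquad\eta_k\in(0,1].\tag{2}$$

On centered Gaussians, the choice $\eta_k=1$ is the Hybrid Gradient Descent of [1, Algorithm 2]. The Wasserstein gradient of $L$ is $2(\mathrm{id}-\bar T_\beta)$, so a general $\eta_k$ gives geodesic gradient descent with learning rate $\eta_k/2$. By $\tau=\infty$ we mean the balanced problem, in which $\mu_i=\alpha_i$. Then (2) is the iteration of [5, 19].

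## 4 Studies Beyond Gaussians

### 4.1 Gaussian Iterates Are Not Needed

**Theorem 1.** *Let $\alpha_i=\mathcal N(a_i,A_i)$ with $A_i\succ0$, and let $\tau\in(0,\infty]$.*

*(a) If $\beta\in\mathcal P_{2,ac}$ and $\bar T_\beta=\mathrm{id}$ holds $\beta$-almost everywhere, then $\beta$ is Gaussian and equals $\beta^\star$.*

*(b) With $\eta_k\equiv1$, the iterates converge to $\beta^\star$ in $W_2$ from every $\beta_0\in\mathcal P_{2,ac}$. If $\mathrm{Ent}(\beta_0)<\infty$, the same holds for all steps with $\sum_k\eta_k=\infty$.*

The proof is in Appendix B. The difficulty is that the fixed-point equation holds only where $\beta$ has mass. That set could have holes or several components, so the usual dual certificate of optimality is unavailable. We instead use integration by parts and a matrix Jensen inequality to force every $T_i$ to be affine.

### 4.2 Linear Convergence Down to a Floor for Log-Concave Inputs

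**Theorem 2.** *Let the inputs be $(\lambda,\Lambda)$-regular, and let $\tau<\infty$, $\eta_k\equiv\eta$ and $\beta_0\in\mathcal P_{2,ac}$. Then*
$$\mathcal D(\beta_k)\le\Big(1-\frac{\eta(2-\eta)\tau\lambda}{4+\tau\lambda}\Big)^k\mathcal D(\beta_0)+\tau d\Big(1+\frac12\log\frac{2\Lambda+4/\tau}{\lambda}\Big).$$

The proof is in Appendix C. Nothing is assumed about the trajectory. The first term has the form of the bound in [1, Theorem 5]. We now show that the second term cannot be removed.

### 4.3 Gaussian Inputs Are Needed

We say that the iteration *fails with constant $c>0$* if, starting from $\beta_0=\gamma$, for every sequence of steps in $(0,1]$ and every $k\ge0$,
$$\mathcal D(\beta_k)\ge cd,\qquad W_2^2(\beta_k,\beta^\star)\ge cd,\qquad\mathrm{TV}(\beta_k,\beta^\star)\ge1-2e^{-cd}.\tag{3}$$

**Theorem 3.** *For every $\varepsilon\in(0,\frac12]$ there are $n,\rho,\tau_0,c>0$ with the following property. For every $d\ge13$ there are inputs $e^{-V_1},\dots,e^{-V_n}$ with smooth even potentials, and symmetric matrices $A_i$ with eigenvalues in $[1/\rho,\rho]$, such that*
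$$(1-\varepsilon)A_i^{-1}\preceq\nabla^2V_i\preceq(1+\varepsilon)A_i^{-1}$$
*and the iteration fails with constant $c$ for every $\tau\in[\tau_0,\infty)$.*

At $\varepsilon=0$ this is impossible by Theorem 1. Our main example concerns contaminated Gaussians, the data that motivate SUOT.

**Theorem 4.** *There are absolute constants $n,\rho,\tau_0,c>0$ with the following property. For every $\varepsilon\in(0,1)$, $d\ge13$ and $\tau\in[\tau_0,\infty)$, there is a $(1/\rho,\rho)$-regular measure*
$$\alpha=(1-\varepsilon)\gamma+\varepsilon\,\alpha^{\mathrm{out}},$$
*where $\alpha^{\mathrm{out}}$ is a probability measure, and there are vectors $a_1,\dots,a_n$ summing to zero, such that the iteration for the translates $\alpha_i=\alpha(\cdot-a_i)$ fails with constant $c$.*

The proofs are in Appendices D and E. Both rest on a small ball that the iteration maps into itself although the barycenter gives it almost no mass.

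**Remark 1.** In Theorem 4 the relaxation causes the failure. At $\tau=\infty$ the optimal maps from any $\beta_0\in\mathcal P_{2,ac}$ are $T+a_i$, where $T$ transports $\beta_0$ to $\alpha$. One unit step therefore returns $\alpha$, which is the Wasserstein barycenter and lies within $\varepsilon$ of $\gamma$ in total variation. For finite $\tau$, translating an input acts as an exponential tilt, and a tilt can bring a remote part of the tail into play. Note also that the failing start $\gamma$ is the barycenter of the uncontaminated inputs.

**Corollary 1.** *There are absolute constants $\rho_1,c_1>0$ such that the following holds for all $\tau\in(0,\infty)$, $d\ge13$, $\rho\ge\rho_1$ and constant steps $\eta\in(0,1]$:*
$$c_1\tau d\ \le\ \sup\ \lim_{k\to\infty}\mathcal D(\beta_k)\ \le\ (2+\log\rho)\,\tau d.$$
*The supremum is over finite families of $(\frac1{\rho\tau},\frac\rho\tau)$-regular inputs and starts in $\mathcal P_{2,ac}$. The lower bound already holds for translates of one measure and a Gaussian start.*

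## 5 Related work

The analysis in [1] builds on the Bures-Wasserstein rates of [9, 4]. Afham [2] later obtained a dimension-free unit-step rate for a projected iteration. Yang and Zhang [18] proved convergence to a stationary point for a Gaussian-restricted KL-unbalanced barycenter. These convergence results all keep the iterates Gaussian.

For general measures and $\tau=\infty$, limit points of the unit-step iteration are fixed points, also called Karcher means, provided that one input has a bounded density [5, 19]. Zemel and Panaretos [19, Theorem 2] prove optimality of a Karcher mean under positivity and regularity assumptions that involve its own unknown density. Backhoff-Veraguas et al. [7] take uniqueness of the Karcher mean as a hypothesis, and for Gaussians refer to the framework of [9]. Theorem 1 proves uniqueness among all densities for Gaussian inputs. To our knowledge it is new even at $\tau=\infty$.

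Invariant balls appear in [5, Example 3.1], where the inputs are supported on disjoint small discs. Our inputs have full support and are strongly log-concave, so invariance has a different source. The proof of Theorem 3 also works at $\tau=\infty$. Theorems 2 and 4 have no balanced counterpart.

Several tools are borrowed. The link between barycenters of degenerate measures and the matching of projections is developed in [11]. Lemma 3 is a Fourier estimate in the style of Barron [8]. The duality argument at the end of Proposition 1 follows the variance inequality of [9]. Cozzi and Santambrogio [10] prove global convergence of a related dynamics, the sliced Wasserstein flow with an isotropic Gaussian target.

## 6 Conclusion

Gradient descent for the SUOT barycenter converges globally for Gaussian inputs, and arbitrarily small perturbations can destroy this property. For regular inputs, what survives is linear convergence to an error of order $\tau d$, up to a logarithm of the conditioning.

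We do not know whether that logarithm is necessary, and Theorem 1 gives no rate. We have not optimized the dimension 13 or the constants, and the translations in Theorem 4 grow as $\varepsilon$ decreases. The lower bounds concern iteration (2). They do not cover methods that reweight the iterate or solve a Wasserstein barycenter problem globally at each step.

---

# Supplementary Materials

Appendix A contains two lemmas used throughout. Appendices B and C prove the convergence results. Appendix D builds the invariant ball, and Appendix E transfers it to translates of one measure.

## A Preliminary Lemmas

Given $\beta\in\mathcal P_{2,ac}$, we write $Y\sim\beta$, $X_i=T_i(Y)$ and $\bar X=\operatorname{avg}_iX_i$.

**Lemma 1.** *The minimizer $\beta^\star$ exists and is unique, and $\sqrt L$ is 1-Lipschitz for $W_2$. A step of size $\eta$ maps $\beta\in\mathcal P_{2,ac}$ to some $\beta^+\in\mathcal P_{2,ac}$ with*
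$$L(\beta^+)\le L(\beta)-\eta(2-\eta)\,\mathbb E|Y-\bar X|^2.\tag{4}$$

*Proof.* Consider the joint functional $\operatorname{avg}_i[W_2^2(\mu_i,\beta)+\tau\mathrm{KL}(\mu_i\|\alpha_i)]$. It is weakly lower semicontinuous, and by (F3) second moments are bounded on its sublevel sets. Hence it has a minimizer. It is convex under mixtures and KL is strictly convex, so the optimal $\mu_i$ are unique. Then $\beta^\star$ is unique by (F4).

The Lipschitz bound follows from the triangle inequality with the $\mu_i$ held fixed. Absolute continuity follows from (F2). For (4), keep the $\mu_i$ fixed and use
$$\operatorname{avg}_i|Y+\eta(\bar X-Y)-X_i|^2=(1-\eta)^2|Y-\bar X|^2+\operatorname{avg}_i|X_i-\bar X|^2.\qquad\square$$

**Lemma 2.** *Let $(Y,X)$ be an optimal coupling of $\beta,\mu\in\mathcal P_{2,ac}$ that satisfies (1) for a regular $e^{-V}$. Then $Y=\nabla\psi(X)$ with $\psi$ convex and finite on $\mathbb R^d$, and*
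$$\mu(x)\propto\exp\Big(-V(x)+\frac{\psi(x)-|x|^2/2}{h}\Big).\tag{5}$$
*The score $S=\nabla\log\mu(X)=(Y-X)/h-\nabla V(X)$ satisfies*
$$\mathbb ES=0,\qquad\mathbb E[XS^\top]=-\mathsf{Id},\qquad R:=-\mathbb E[YS^\top]=R^\top\succeq\mathbb E\,\nabla^2\psi(X).\tag{6}$$
*Statement (6) also holds for $\tau=\infty$, with $\mu=e^{-V}$ and $S=-\nabla V(X)$.*

*Proof.* Let $\Omega$ be the interior of the domain of $\psi$, so that $\mu(\Omega)=1$. Let $-W$ be the exponent in (5). Equation (1) says that $\mu\in W^{1,1}(\mathbb R^d)$, with $\nabla\mu=-\mu\nabla W$ on $\Omega$. Since $W$ is locally Lipschitz on the convex set $\Omega$, the density $\mu$ is a positive multiple of $e^{-W}\mathbf 1_\Omega$.

The function $\psi$ has an affine minorant. So on every ball there is $t>0$ with $\min(\mu,t)=t\mathbf 1_\Omega$. The left side is a Sobolev function, which forces $\mathbf 1_\Omega$ to be almost everywhere constant on that ball. Hence $\Omega=\mathbb R^d$, proving (5). For $\tau=\infty$, finiteness of $\psi$ follows from the full support of $\mu$.

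Since $\nabla V$ grows at most linearly, $S$ is square-integrable. Let $\chi\ge0$ be a smooth compactly supported function equal to one near the origin, and put $\chi_m=\chi(\cdot/m)$. The function $\chi_m\mu$ is Lipschitz with compact support, so
$$\int\chi_m\mu\;\mathrm d(D^2\psi)=-\int\nabla\psi\,(\chi_m\nabla\mu+\mu\nabla\chi_m)^\top\longrightarrow R.$$
The distributional Hessian $D^2\psi$ is a symmetric positive semidefinite measure that dominates $\nabla^2\psi\,\mathrm dx$. Fatou's lemma gives the last claim in (6). The other two follow by the same integration by parts, with $1$ and $x$ in place of $\nabla\psi$. $\square$

## B Proof for Theorem 1

**Proposition 1.** *Let the inputs be Gaussian. Suppose that $Y\sim\beta$ and $X_i\sim\mu_i$ have laws in $\mathcal P_{2,ac}$, that $Y=\bar X$ almost surely, and that each $(Y,X_i)$ is optimal and satisfies (1) for $V_i$. For $\tau=\infty$, replace (1) by $\mu_i=\alpha_i$. Then $\beta$ is Gaussian and equals $\beta^\star$. Moreover, for a constant $C$ depending on the problem,*
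$$W_2^2(\beta',\beta^\star)\le C\,\mathcal D(\beta')\qquad\text{for all }\beta'\in\mathcal P_2.\tag{7}$$

*Proof.* Let $\varphi_i,\psi_i,S_i,R_i$ be as in (F1) and Lemma 2. Put $H_i=\nabla^2\varphi_i(Y)$.

**A matrix inequality.** The gradient of $\operatorname{avg}_i\varphi_i$ equals the identity on a set of full $\beta$-measure. Almost every point of this set is a Lebesgue density point at which all the $\nabla\varphi_i$ are differentiable in Alexandrov's sense. Hence $\operatorname{avg}_iH_i=\mathsf{Id}$ almost surely. By (6), (F1) and operator convexity of the inverse,
$$R_i\succeq\mathbb E[H_i^{-1}]\succeq(\mathbb EH_i)^{-1}\succ0.$$
Inverting and averaging gives
$$\operatorname{avg}_iR_i^{-1}\preceq\mathsf{Id}.\tag{8}$$

**The maps are affine.** Let a tilde denote centering, and put $Z_i=\tilde X_i-R_i^{-1}\tilde Y$. By (6),
$$\mathbb E[Z_iS_i^\top]=0.$$

Suppose that $\tau<\infty$ and let $C_i=\mathsf{Id}+hA_i^{-1}$. Since $\mathbb ES_i=0$, we have $hS_i=\tilde Y-C_i\tilde X_i$. Multiplying by $S_i^\top$ and taking expectations yields
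$$C_i-R_i=h\,\mathbb E[S_iS_i^\top].$$
This matrix is positive definite, because $\mathbb E[X_iS_i^\top]$ is invertible. Therefore
$$D_i:=R_i^{-1}-C_i^{-1}\succ0,\qquad Z_i+D_i\tilde Y=-hC_i^{-1}S_i.$$
For $\tau=\infty$, put $D_i=R_i^{-1}$, so that $Z_i+D_i\tilde Y=-A_iS_i$.

In both cases $\mathbb E[Z_i(Z_i+D_i\tilde Y)^\top]=0$. Multiply on the right by $D_i^{-1}$, take the trace and average over $i$. Since $\operatorname{avg}_i\tilde X_i=\tilde Y$, we obtain
$$\operatorname{avg}_i\mathbb E[Z_i^\top D_i^{-1}Z_i]+\mathbb E\big[\tilde Y^\top(\mathsf{Id}-\operatorname{avg}_iR_i^{-1})\tilde Y\big]=0.$$
Both terms are nonnegative by (8), so every $Z_i$ vanishes.

Thus $\tilde Y=R_i\tilde X_i$. As $\mu_i$ is positive everywhere, $\psi_i$ is quadratic with Hessian $R_i$. By (5), or directly when $\tau=\infty$, $\mu_i$ is Gaussian. Hence $\beta$ is a nondegenerate Gaussian, and $\operatorname{avg}_i\varphi_i-|\cdot|^2/2$ is constant on all of $\mathbb R^d$.

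**Optimality.** We have the identity
$$|x-y|^2=\big(|x|^2-2\psi_i(x)\big)+\big(|y|^2-2\varphi_i(y)\big)+\big|R_i^{-1/2}(y-\nabla\psi_i(x))\big|^2.$$
Integrate it against optimal couplings $(Y',X_i')$ of arbitrary $(\beta',\mu_i')$, and use (5). The joint functional of Lemma 1 then equals a constant plus
$$\operatorname{avg}_i\Big[\mathbb E\big|R_i^{-1/2}(Y'-\nabla\psi_i(X_i'))\big|^2+\tau\mathrm{KL}(\mu_i'\|\mu_i)\Big].\tag{9}$$
For $\tau=\infty$ we have $\mu_i'=\mu_i$ and omit the last term.

Expression (9) is nonnegative and vanishes at $(\beta,\mu_1,\dots,\mu_n)$. So $\beta=\beta^\star$, and (9) equals $\mathcal D(\beta')$ when the $\mu_i'$ are the relaxed marginals of $\beta'$. Finally,
$$W_2(\beta',\beta)\le\|Y'-\nabla\psi_1(X_1')\|_2+\|R_1\|\,W_2(\mu_1',\mu_1).$$
Applying (F3) to the Gaussian $\mu_1$ gives (7). $\square$

*Proof of Theorem 1.* Part (a) follows from (F5) and Proposition 1.

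For (b), write $Y_k$ and $X_{i,k}\sim\mu_{i,k}$ for the variables at step $k$. By (4), the divergences $\mathrm{KL}(\mu_{i,k}\|\alpha_i)$ and the distances $W_2(\mu_{i,k},\beta_k)$ are bounded. Hence all second moments are bounded. Since the $\alpha_i$ have bounded densities, $\mathrm{Ent}(\mu_{i,k})$ is bounded above. By (F2), so is $\mathrm{Ent}(\beta_k)$ for $k\ge1$, under either hypothesis of (b).

Inequality (4) also gives $\sum_k\eta_k\mathbb E|Y_k-\bar X_k|^2<\infty$. Choose a subsequence along which $\|Y_k-\bar X_k\|_2\to0$ and $(Y_k,X_{1,k},\dots,X_{n,k})$ converges in law to some $(Y,X_1,\dots,X_n)$. Then $Y=\bar X$. The limit laws have densities, because entropy is weakly lower semicontinuous under a second-moment bound. Cyclical monotonicity passes to weak limits. So does (1), whose integrands are continuous with at most linear growth. Proposition 1 therefore gives $Y\sim\beta^\star$, together with (7).

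It remains to check convergence of second moments. For $\tau=\infty$ the laws of the $X_{i,k}$ are fixed. For $\tau<\infty$, averaging the identities $\mathbb E[X_i\cdot S_i]=-d$ gives
$$\mathbb E\operatorname{avg}_i\big[|X_i-\bar X|^2+hX_i^\top A_i^{-1}X_i\big]=hd+h\operatorname{avg}_ia_i^\top A_i^{-1}\mathbb EX_i+\mathbb E[\bar X\cdot(Y-\bar X)].$$
By Lemma 2 this holds at every step and in the limit. The right side converges to its limiting value along the subsequence. The integrand on the left is a positive definite quadratic form in $(X_1,\dots,X_n)$. Hence the subsequence converges in $W_2$.

By continuity of $L$ and monotonicity of $L(\beta_k)$, we get $\mathcal D(\beta_k)\to0$ along the whole sequence. Now apply (7). $\square$

## C Proof for Theorem 2

Fix $\beta\in\mathcal P_{2,ac}$ and put
$$\Psi(y,x_1,\dots,x_n)=\operatorname{avg}_i\big[|x_i-y|^2+\tau V_i(x_i)\big].$$
Then $L(\beta)=\mathbb E\Psi(Y,X)+\tau\operatorname{avg}_i\mathrm{Ent}(\mu_i)$.

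Let $(Y^\star,X^\star)$ couple $\beta^\star$ optimally to each of its relaxed marginals $\mu_i^\star$, independently of $(Y,X)$. Put $u=Y^\star-Y$ and $v_i=X_i^\star-X_i$. Strong convexity and the identity $2(X_i-Y)+\tau\nabla V_i(X_i)=-\tau S_i$ give
$$\Psi(Y^\star,X^\star)-\Psi(Y,X)\ge2(Y-\bar X)\cdot u+\operatorname{avg}_i\Big[-\tau S_i\cdot v_i+|v_i-u|^2+\frac{\tau\lambda}2|v_i|^2\Big].$$
By (6) and independence, $\mathbb E[S_i\cdot v_i]=d$. With $m=\tau\lambda/(4+\tau\lambda)$, we have $|v_i-u|^2+\frac{\tau\lambda}4|v_i|^2\ge m|u|^2$. Minimizing over $u$ yields
$$\mathbb E\Psi(Y^\star,X^\star)-\mathbb E\Psi(Y,X)\ge-\frac1m\mathbb E|Y-\bar X|^2-\tau d+\frac{\tau\lambda}4\operatorname{avg}_i\mathbb E|v_i|^2.\tag{10}$$

Next we bound the entropies. For each $x$, we have $\mathrm{KL}(\mu_i^\star\|\mathcal N(x,\frac2\lambda\mathsf{Id}))\ge0$. Averaging over $x\sim\mu_i$ gives
$$\mathrm{Ent}(\mu_i^\star)+\frac\lambda4\mathbb E|v_i|^2\ge-\frac d2\log\frac{4\pi}\lambda.\tag{11}$$

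By (5), $\mu_i=e^{-W}$ where $W-\frac M2|\cdot|^2$ is concave for $M=\Lambda+2/\tau$. At every $x$, the function $W$ lies below a quadratic with Hessian $M\,\mathsf{Id}$ that touches it at $x$. Integrating gives $1\ge\mu_i(x)(2\pi/M)^{d/2}$. Thus
$$\mathrm{Ent}(\mu_i)\le\frac d2\log\frac M{2\pi}.\tag{12}$$

Combining (10)–(12),
$$\mathcal D(\beta)\le\frac1m\mathbb E|Y-\bar X|^2+\Phi,\qquad\Phi=\tau d\Big(1+\frac12\log\frac{2M}\lambda\Big).$$
With (4), this gives $\mathcal D(\beta_{k+1})-\Phi\le(1-m\eta(2-\eta))(\mathcal D(\beta_k)-\Phi)$. Iterating proves the theorem. $\square$

## D Proof for Theorem 3

In Sections D.1–D.3 the dimension is $d=13$. The parameter $r>0$ is sufficiently small, and $C$ denotes absolute constants, independent of $r$. Put
$$p=\tfrac{17}4,\qquad s=r^{(13+p)/2},\qquad K=B_{2r}.$$
These exponents are chosen so that $p>4$ and
$$s^{2/5}=r^{69/20}=o(r^{p-1}).\tag{13}$$
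Let $U$ be uniform on the unit sphere. For a unit vector $u$, let $\beta^u$ be the law of $u\cdot Y$ under $\beta$. Put $\mathrm{SW}^2(\beta,\beta')=\mathbb E\,W_2^2(\beta^U,\beta'^U)$.

### D.1 A model with inputs supported on lines

**A radial barrier as an average of ridge functions.** Fix a nonnegative $b\in C_c^\infty((1,3))$ with $b'(2)=1$. The coordinate $U_1$ has density $\kappa(1-t^2)^5$ on $[-1,1]$, for a constant $\kappa$. With $\mathsf D=\frac1t\frac{\mathrm d}{\mathrm dt}$, define an even smooth function by
$$\phi(t)=\frac{\big(\mathsf D^5(t^{11}b)\big)'}{2\kappa\cdot2^5\cdot5!}\qquad(t>0).$$
It is supported in $1\le|t|\le3$. The functions $t^{11}b(t)$ and $2\kappa\int_0^t\phi(x)(t^2-x^2)^5\,\mathrm dx$ vanish near zero and have the same image under $\mathsf D^5$. Hence they coincide, which says that $\mathbb E\phi(U\cdot y)=b(|y|)$. Set
$$b_r(y)=r^pb(|y|/r),\qquad g(t)=\frac{t^2}2-r^p\phi(t/r).$$
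Then $\frac12\le g''\le2$, and
$$\mathbb E\,g(U\cdot y)=\frac{|y|^2}{2d}-b_r(y).\tag{14}$$

**A Gaussian with a hole.** Fix a smooth radial $\chi$ with $\mathbf 1_{B_3}\le\chi\le\mathbf 1_{B_4}$. Let $\beta^\circ=Z^{-1}(1-\chi(\cdot/r))\gamma$, where $Z=1-O(r^{13})$. All its one-dimensional projections equal
$$\nu_0=Z^{-1}(1-\omega)\gamma_1,\qquad\omega(t)=r^{12}\int_{\mathbb R^{12}}\chi(t/r,z)\,\gamma_{12}(rz)\,\mathrm dz.$$
Here $|\omega^{(j)}|\le Cr^{12-j}$ for $j\le2$. By (F3), and because KL is at most the chi-square divergence,
$$W_2^2(\nu_0,\gamma_1)\le Cr^{24}\le Cs^2.\tag{15}$$

Let $\nu=(g')_\#\nu_0$ and write $\nu=e^{-w}\gamma_1$. A change of variables gives
$$w(g'(t))=\frac{t^2-g'(t)^2}2-\log(1-\omega(t))+\log Z+\log g''(t).$$
The function $g-t^2/2$ is supported in $[-3r,3r]$, and its $j$-th derivative is $O(r^{p-j})$ for $j\le4$. Hence $w$ is smooth and even, and
$$|w|+|w''|\le Cr^{1/4}.\tag{16}$$

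**The model objective.** Let $\nu_u$ be the law of $d\,\xi u$ with $\xi\sim\nu$, and put
$$F(\beta)=\mathbb E\,W_2^2(\beta,\nu_U).$$
Let $g^*$ be the convex conjugate of $g$, and put $\Delta(t,x)=g(t)+g^*(x)-tx$. The bounds on $g''$ give
$$\tfrac14|x-g'(t)|^2\le\Delta(t,x),\qquad\tfrac14|t-(g')^{-1}(x)|^2\le\Delta(t,x)\le|t-(g')^{-1}(x)|^2.\tag{17}$$

Suppose that, conditionally on $U$, the pair $(Y,\xi)$ is any coupling of $\beta$ and $\nu$. Expanding the square and using (14),
$$\mathbb E|Y-d\,\xi U|^2=F_0+2d\Big[\int b_r\,\mathrm d\beta+\mathbb E\,\Delta(U\cdot Y,\xi)\Big],\tag{18}$$
where $F_0=d^2\,\mathbb E\xi^2-2d\,\mathbb Eg^*(\xi)$. The minimum over such couplings is $F(\beta)$.

The function $b_r$ is nonnegative and vanishes on the support of $\beta^\circ$. Also $\int b_r\,\mathrm d\gamma\le Cr^{13+p}$. So (15), (17) and (18) yield
$$F(\beta^\circ)=F_0\le C,\qquad F(\gamma)\le F_0+Cs^2,\qquad\mathrm{SW}^2(\beta,\beta^\circ)\le F(\beta)-F_0\quad(\beta\in\mathcal P_2).\tag{19}$$

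### D.2 The invariant ball

For a Schwartz function $f(x)=\int\hat f(\zeta)e^{i\zeta\cdot x}\,\mathrm d\zeta$, put $N(f)=\int|\zeta||\hat f(\zeta)|\,\mathrm d\zeta$.

**Lemma 3.** *Let $Q$ be a uniformly random orthogonal matrix. For every $y_0$ and all $\beta,\beta'\in\mathcal P_2$,*
$$\Big\|\int f(Q^\top(y-y_0))\,\mathrm d(\beta-\beta')(y)\Big\|_2\le N(f)\,\mathrm{SW}(\beta,\beta').$$

*Proof.* For $\zeta\ne0$, the direction $u=Q\zeta/|\zeta|$ is uniform, and
$$\Big|\int e^{iQ\zeta\cdot y}\,\mathrm d(\beta-\beta')\Big|\le|\zeta|\,W_2(\beta^u,\beta'^u).$$
Integrate against $|\hat f|$ and apply Minkowski's inequality. $\square$

Call a family $\mu_1,\dots,\mu_n\in\mathcal P_{2,ac}$ *$\delta$-close* if $U$ can be coupled with a uniform index $I\in\{1,\dots,n\}$ so that $\mathbb E\,W_2^2(\mu_I,\nu_U)\le\delta^2$.

**Proposition 2.** *Let $(\mu_i)$ be $s^2$-close, and let $\beta\in\mathcal P_{2,ac}$ satisfy $F(\beta)\le F(\gamma)+s^2$. Let $T_i$ be the optimal map from $\beta$ to $\mu_i$. Then $\operatorname{avg}_iT_i(y)\in K$ for $\beta$-almost every $y\in K$.*

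The conclusion must hold almost everywhere, since a small loss of mass at each step could eventually empty the ball.

*Proof.* **A mean-square estimate.** Let $Y\sim\beta$ be independent of $(I,U)$. Conditionally on $(I,U)$, let $\xi\sim\nu$ be the increasing rearrangement of $U\cdot T_I(Y)$. This couples $\mu_I$ and $\nu_U$ optimally, so $\|T_I(Y)-d\,\xi U\|_2\le s^2$. The triangle inequality gives $\|Y-T_I(Y)\|_2\le\sqrt{F(\beta)}+s^2$. Hence
$$\mathbb E|Y-d\,\xi U|^2\le F_0+Cs^2,$$
and $\mathbb E\Delta(U\cdot Y,\xi)\le Cs^2$ by (18).

Put $G_u(y)=d\,g'(u\cdot y)\,u$ and $\mathcal E=\|T_I-G_U\|_{L^2(\beta)}$, a function of $(I,U)$. By (15), (17) and (19),
$$\mathbb E\,\mathcal E^2\le Cs^2,\qquad\mathrm{SW}(\beta,\gamma)\le Cs.\tag{20}$$

**A pointwise estimate.** Fix $y_0\in K$ at which the convex potentials of all the $T_i$ are differentiable. Put $v=T_I(y_0)-G_U(y_0)$. Monotonicity of $T_I$ and the bound $g''\le2$ give, for $\beta$-almost every $y$,
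$$v\cdot(y-y_0)\le|T_I(y)-G_U(y)|\,|y-y_0|+2d\,\big(U\cdot(y-y_0)\big)^2.\tag{21}$$

We test this on ellipsoids that are thin in the direction $U$. Let $e_1,\dots,e_d$ be the standard basis, and extend $U$ to a uniform orthogonal matrix $Q$ with $Qe_1=U$. For $\ell\in(0,1]$ let $M=\operatorname{diag}(\ell,1,\dots,1)$, and define
$$E_z=y_0+QM\big(z+B_{1/(2\sqrt d)}\big),\qquad z\in\{\pm e_1,\dots,\pm e_d\}.$$

Fix a smooth nonzero $f$ with $0\le f\le\mathbf 1_{B_{1/(2\sqrt d)}}$, and put $f_z(x)=f(M^{-1}x-z)$. Then $N(f_z)\le C/\ell$. Since $E_z\subset B_3$, there is an absolute $c_0>0$ with
$$\int f_z(Q^\top(y-y_0))\,\mathrm d\gamma(y)\ge2c_0\ell.$$
Let $\mathcal G_\ell$ be the event that $\beta(E_z)\ge c_0\ell$ for all $z$. Lemma 3, (20) and Chebyshev's inequality give
$$\mathbb P(\mathcal G_\ell^c)\le Cs^2/\ell^4.$$

Choose $z$ with $z\cdot MQ^\top v\ge|MQ^\top v|/\sqrt d$. Every $y\in E_z$ then satisfies
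$$v\cdot(y-y_0)\ge\frac{\ell|v|}{2\sqrt d},\qquad|y-y_0|\le2,\qquad|U\cdot(y-y_0)|\le2\ell.$$
On $\mathcal G_\ell$, a subset of $E_z$ of positive $\beta$-measure has $|T_I-G_U|\le\mathcal E/\sqrt{c_0\ell}$. So (21) gives
$$|v|\le C(\mathcal E\ell^{-3/2}+\ell)\quad\text{on }\mathcal G_\ell.$$

For $\ell=1$, this argument does not use $Qe_1=U$. Moreover, for small $r$, at least one orthogonal matrix satisfies $\mathcal G_1$. Using that fixed matrix shows that $|v|\le C(\mathcal E+1)$ always. Therefore
$$\mathbb E|v|\le C\big(s\ell^{-3/2}+\ell+s^2\ell^{-4}\big).$$
Taking $\ell=s^{2/5}$ gives $\mathbb E|v|\le Cs^{2/5}$.

**The barrier.** Differentiating (14) gives $\mathbb EG_U(y)=y-d\,\nabla b_r(y)$. This radial map has profile $t\mapsto t-d\,r^{p-1}b'(t/r)$, which vanishes at zero and is increasing for small $r$. As $|y_0|\le2r$ and $b'(2)=1$,
$$|\operatorname{avg}_iT_i(y_0)|\le|\mathbb EG_U(y_0)|+\mathbb E|v|\le2r-d\,r^{p-1}+Cs^{2/5}.$$
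By (13), this is less than $2r$ for small $r$. $\square$

### D.3 Failure in dimension 13

Fix a sufficiently small $r$ and put $q=\gamma(K)>0$.

**Proposition 3.** *There are $\delta,c'>0$, depending only on $r$, with the following property. Let $\alpha_1,\dots,\alpha_n$ be a $\delta$-close family of regular inputs with $\nabla^2V_i\succeq\mathsf{Id}/(4d^2)$, and let $\tau\ge\delta^{-2}$. Then, from $\beta_0=\gamma$, for all steps in $(0,1]$ and all $k$,*
$$\beta_k(K)\ge q,\qquad\beta^\star(B_{5r/2})\le q/2,\qquad\mathcal D(\beta_k)\ge c',\qquad W_2^2(\beta_k,\beta^\star)\ge c'.$$

*Proof.* Take $\delta\le1$. Choosing $\mu_i=\alpha_i$ shows that $\sqrt{L(\beta)}\le\sqrt{F(\beta)}+\delta$ for every $\beta$. In particular,
$$L(\gamma)\le F(\gamma)+C\delta\le C,\qquad L(\beta^\star)\le L(\beta^\circ)\le F_0+C\delta.\tag{22}$$

Suppose that $L(\beta)\le L(\gamma)$. By (F3), the relaxed marginals of $\beta$ satisfy $\operatorname{avg}_iW_2^2(\mu_i,\alpha_i)\le C/\tau\le C\delta^2$. They are therefore $C\delta$-close, and the triangle inequality gives
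$$F(\beta)\le L(\beta)+C\delta.\tag{23}$$
This applies to $\beta^\star$ and, by (4), to every $\beta_k$.

If $\delta$ is small compared with $s^2$, Proposition 2 thus applies at every step. Since $K$ is convex, the map in (2) sends $\beta_k$-almost every point of $K$ into $K$. Hence $\beta_{k+1}(K)\ge\beta_k(K)$, and $\beta_k(K)\ge q$ for all $k$.

Next, fix a smooth radial $f$ with $\mathbf 1_{B_{5/2}}\le f\le\mathbf 1_{B_3}$, and apply Lemma 3 to $f(\cdot/r)$ with $y_0=0$. Since $\beta^\circ(B_{3r})=0$, (19) gives
$$\beta(B_{5r/2})\le\frac Cr\sqrt{F(\beta)-F_0}\qquad\text{for every }\beta\in\mathcal P_2.$$
Combining this with (22) and (23),
$$\beta^\star(B_{5r/2})\le\frac{C\sqrt\delta}r,\qquad\mathcal D(\beta_k)\ge\frac{r^2q^2}C-C\delta.$$
For small $\delta$, these give the second and third claims. Finally, every coupling of $\beta_k$ and $\beta^\star$ moves mass at least $q/2$ a distance at least $r/2$. $\square$

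### D.4 Completion of the proof

**Dimension 13.** Choose $r$ small enough that (16) also gives $|w''|\le\varepsilon$. Take $\delta$ from Proposition 3 and put $\tau_0=\delta^{-2}$. For unit vectors $u_1,\dots,u_n$ and $\sigma\in(0,1]$, define
$$A_i=d^2u_iu_i^\top+\sigma^2(\mathsf{Id}-u_iu_i^\top),\qquad\alpha_i=e^{-w(u_i\cdot x/d)}\,\mathcal N(0,A_i).\tag{24}$$
The potentials are even, with Hessians $A_i^{-1}+w''u_iu_i^\top/d^2$. These satisfy the bounds of Theorem 3 and are at least $\mathsf{Id}/(2d^2)$.

The measure $\alpha_i$ is $\nu_{u_i}$ with Gaussian noise of variance $\sigma^2$ added in the orthogonal directions. Hence
$$W_2(\alpha_i,\nu_u)\le C(|u_i-u|+\sigma).$$
Choose $\sigma$ small, and choose $n\ge3$ points $u_i$ whose empirical measure is close in $W_2$ to the law of $U$. The family is then $\delta/2$-close, so Proposition 3 applies.

**Higher dimensions.** Write $d=13m+j$ with $0\le j<13$, so that $m\ge d/25$. Use the inputs $\alpha_i^{\otimes m}\otimes\gamma_j$.

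The squared Wasserstein distance is at least the sum of the squared distances between block marginals. The KL divergence from a product is at least the sum of the divergences of the block marginals. Both are equalities for product measures. By uniqueness, the barycenter, the relaxed marginals and the iterates from $\gamma$ are therefore products. Thus $\mathcal D(\beta_k)$ and $W_2^2(\beta_k,\beta^\star)$ are at least $mc'$.

For total variation, consider the event that at least $3qm/4$ of the $m$ blocks lie in $K$. By Hoeffding's inequality, its probability is at least $1-e^{-mq^2/8}$ under $\beta_k$ and at most $e^{-mq^2/8}$ under $\beta^\star$. This proves (3). $\square$

## E Proofs for Theorem 4 and Corollary 1

**Lemma 4 (Translations act as tilts).** *Let $\alpha\propto e^{-V}$ be regular, and let $\sum_iz_i=0$. Consider the two families*
$$\alpha_i=\alpha(\cdot-a_i)\ \text{ with }\ a_i=-(1+h)z_i,\qquad\hat\alpha_i(x)\propto e^{-V(x+z_i)+z_i\cdot x}.$$
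*Their objectives differ by a constant, and they have the same map $\bar T_\beta$ for every $\beta\in\mathcal P_{2,ac}$.*

*Proof.* Let $\hat X\sim\hat\mu$ and $Y\sim\beta$, and let $\mu$ be the law of $\hat X-hz_i$. Up to constants independent of $\hat\mu$ and $\beta$,
$$W_2^2(\mu,\beta)=W_2^2(\hat\mu,\beta)-2hz_i\cdot(\mathbb E\hat X-\mathbb EY),$$
$$\tau\mathrm{KL}(\mu\|\alpha_i)=\tau\mathrm{KL}(\hat\mu\|\hat\alpha_i)+2hz_i\cdot\mathbb E\hat X.$$
The terms in $\mathbb E\hat X$ cancel. So the relaxed marginals differ by the translation $-hz_i$, as do the optimal maps. The costs differ by $2hz_i\cdot\mathbb EY$ plus a constant. Averaging over $i$ proves both claims. $\square$

**Lemma 5 (Planting a family in a Gaussian tail).** *Let $\alpha_1',\dots,\alpha_n'$ be even and $(\lambda,\Lambda)$-regular, with $n\ge3$ and $\lambda\le1\le\Lambda$. For all $\varepsilon\in(0,1)$ and $\delta'>0$, there are a $(\lambda/2,2\Lambda)$-regular measure $\alpha\ge(1-\varepsilon)\gamma$ and points $z_i$ summing to zero such that the tilts in Lemma 4 satisfy $W_2(\hat\alpha_i,\alpha_i')\le\delta'$.*

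*Proof.* Write $\alpha_i'\propto e^{-V_i}$ with $V_i(0)=0$, and put $D_i=V_i-|x|^2/2$. Since $V_i$ is even,
$$|D_i(x)|\le\Lambda|x|^2,\qquad|\nabla D_i(x)|\le\Lambda|x|.$$

Fix $R>0$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For $J\ge1$ put $\chi_1(x)=\chi_0(J^{-1}\log(|x|/R))$. Then $|x||\nabla\chi_1|+|x|^2\|\nabla^2\chi_1\|=O(1/J)$, so
$$\nabla^2\big(|x|^2/2+\chi_1D_i\big)=\chi_1\nabla^2V_i+(1-\chi_1)\mathsf{Id}+O(\Lambda/J).$$
Choose $J$ so that the error has norm at most $\lambda/4$.

Let $M=\max_i\sup|\chi_1D_i|$. Choose a smooth compactly supported $\chi_2\ge0$, equal to one on the support of $\chi_1$ and wide enough that $M\|\nabla^2\chi_2\|\le\lambda/4$. Then $P_i=\chi_1D_i-M\chi_2$ is nonpositive and supported in some ball $B_{R'}$ with $R'\ge R$.

Let the $z_i$ be the vertices of a regular polygon centered at the origin, large enough that the balls $z_i+B_{R'}$ are disjoint. Define
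$$V(x)=\frac{|x|^2}2+\sum_iP_i(x-z_i),\qquad\alpha\propto e^{-V}.$$
This measure is $(\lambda/2,2\Lambda)$-regular. Since $P_i\le0$, it satisfies
$$\alpha\ge\gamma/Z,\qquad Z=\int e^{-\sum_iP_i(x-z_i)}\,\mathrm d\gamma(x).$$
As the polygon grows, $Z\to1$ by dominated convergence. So $\alpha\ge(1-\varepsilon)\gamma$ for a large polygon.

Normalize the potential of $\hat\alpha_i$ to vanish at the origin. It then equals $V_i$ on $B_R$, and by strong convexity it is at least $\lambda|x|^2/4$ everywhere. Hence $W_2(\hat\alpha_i,\alpha_i')\to0$ as $R\to\infty$, uniformly over the other choices. It suffices to choose $R$ large at the outset. $\square$

*Proof of Theorem 4.* In dimension 13, take the family (24) built for the tolerance $\frac12$. This fixes $r$, $\delta$, $n$, $\sigma$ and $\tau_0=\delta^{-2}$ as absolute constants. The family is $\delta/2$-close and $(\lambda,\Lambda)$-regular, with $\lambda=1/(2\cdot13^2)$ and $\Lambda=2/\sigma^2$.

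Write $d=13m+j$ as before. Apply Lemma 5 with contamination level $\varepsilon/m$ and $\delta'=\delta/2$. The resulting tilts are $\delta$-close, and their potentials have Hessians at least $\mathsf{Id}/(4\cdot13^2)$. So Proposition 3 applies to them for every $\tau\in[\tau_0,\infty)$. By Lemma 4, its conclusions also hold for the translates of $\alpha$ by $a_i=-(1+h)z_i$.

Finally, take the measure $\alpha^{\otimes m}\otimes\gamma_j$ and translate it by the vectors $(a_i,\dots,a_i,0)$. It is $(\lambda/2,2\Lambda)$-regular and dominates
$$(1-\varepsilon/m)^m\gamma\ge(1-\varepsilon)\gamma,$$
so it has the required mixture form. The product argument of Section D.4 gives (3) with an absolute constant. $\square$

*Proof of Corollary 1.* The limit exists by (4). Theorem 2 bounds it by
$$\tau d\big(1+\tfrac12\log(2\rho^2+4\rho)\big)\le(2+\log\rho)\,\tau d\qquad(\rho\ge1).$$

For the lower bound, dilating all measures by $t$ and multiplying $\tau$ by $t^2$ multiplies $L$ by $t^2$ and commutes with (2). Apply this with $t^2=\tau/\tau_0$ to the example of Theorem 4 at $\tau_0$. The Hessian bounds become absolute multiples of $1/\tau$, and the gap is at least $(c/\tau_0)\,\tau d$. $\square$
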